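\documentclass{llncs}

\usepackage{amssymb,amsfonts,amsmath}
\usepackage{enumitem}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\paranoskip}[1]{\noindent\textbf{#1}\quad}

\begin{document}
\pagestyle{plain}

\title{Balanced Facilities on Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Place $k$ facilities on a graph with $n>k$ vertices, and let every vertex divide one unit evenly among its nearest facilities. David and Talmon call the graph \emph{$z$-balanced} if, wherever the facilities are placed, each collects $n/k$ units, up to rounding and an additive error of $z$. We ask how sparse a connected balanced graph can be. For two facilities, cycles suffice. For every fixed $k\ge3$ and all $z\ge1$, we prove that a connected $z$-balanced graph of average degree $d$ has $O(zd^2)$ vertices. We show that this is tight up to a constant factor whenever $d\ge C$ and $z\ge C\log^2d$, where $C$ depends only on $k$. When $z=o(d)$, regular graphs reach only $O(d^2)$ vertices. Finally, for $k\ge3$, the only connected graphs on which every placement is exactly fair are the complete graphs and the complete multipartite graphs with parts of size $k$.
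\end{abstract}

\section{Introduction}

Suppose that each of $k$ players opens a facility at a different vertex of an $n$-vertex graph. Every vertex is also a customer, who divides one unit evenly among the nearest facilities, and the \emph{score} of a player is the total that he or she receives. These are the payoffs of the Voronoi game on graphs~\cite{durr}. David and Talmon~\cite{dt} proposed to look for graphs on which the players' choices hardly matter. They call a graph \emph{$z$-balanced} if, in every placement, all scores lie between $\lfloor n/k\rfloor-z$ and $\lceil n/k\rceil+z$.

Complete graphs have this property, but a network designer pays for every link. We therefore ask: \emph{how few edges can a connected $z$-balanced graph have?} Equivalently, how many vertices can it have, given its average degree $d$? For every fixed $k\ge3$, every large enough $d$, and every $z\ge C\log^2d$, we show that the answer is
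\[
  \Theta(zd^2).
\]
The upper bound holds for all $d$ and all $z\ge1$, so $\Omega(n^{3/2}/\sqrt z)$ edges are always needed. In particular, connected graphs of bounded average degree are never $o(n)$-balanced for three players. On the other hand, for every $\delta>0$, average degree $O(1/\sqrt\delta)$ is enough to make arbitrarily large connected graphs $\delta n$-balanced, provided that $\delta\le1$.

The closest earlier work is~\cite{dt}, which studies $\delta n$-balancedness of random graphs of degree $\Omega(\log n)$ and of expanders of polynomial degree. The only general obstruction given there is that a facility can be surrounded when $k$ exceeds the degree. We know of no earlier bound on the size of a balanced graph whose degrees are at least $k$. For two players, the exactly fair graphs are known as highly distance-balanced graphs, and they include all connected Cayley graphs of abelian groups~\cite{ms}. Gerbner et al.~\cite{gerbner} bound the first player's advantage in the two-player game in terms of the maximum degree. Other papers look for one good placement in a given graph or point set~\cite{conroy,honiden}.

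Some of our tools have precedents. Classifying customers by the first steps of their shortest paths is used in~\cite[Lemma~12]{gerbner}. Balancedness is a variant of restricted min-wise independence~\cite{broder} for the orders in which customers rank the vertices, and winning probabilities have been treated as inner products in that setting~\cite{bargachev}. The sets underlying our construction are adapted from the Sidon spaces of Roth, Raviv, and Tamo~\cite{rrt}.

\para{Initial Observations.}
The question needs both connectivity and a third player. Edgeless graphs are exactly fair, and on a cycle any two facilities are exchanged by a reflection.

A more instructive example is the complete multipartite graph with parts of size $k$. A facility there has an advantage with one customer, namely its own vertex, and a disadvantage with the $k-1$ other customers in its part. Winning a customer who would otherwise be shared by all players gains $(k-1)/k$, while losing one costs $1/k$, so the two effects cancel. Our construction applies this exchange rate to vertices of very high degree: each is kept far from about $k-1$ customers for every neighbor that it has.

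\para{Overview of the Paper.}
Section~\ref{sec:prelim} fixes notation. In Section~\ref{sec:sparse} we prove the bound $n=O(zd^2)$ (Theorem~\ref{thm:upper}). Its main ingredient is a signed sum of scores, taken over several placements along a path, to which every customer contributes a nonnegative amount. In Section~\ref{sec:hubs} we give the matching construction (Theorem~\ref{thm:construction}). In Section~\ref{sec:regular} we show that regular graphs cannot match it when $z=o(d)$ (Theorem~\ref{thm:regular}), and we classify the exactly fair graphs (Theorem~\ref{thm:perfect}). Section~\ref{sec:outlook} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\paranoskip{General conventions.}
The number of players $k\ge3$ is fixed, and implicit constants depend only on $k$. Graphs are simple and connected, with vertex set $V$ of size $n>k$. We write $\dist(u,v)$ for the distance and $N(v)$ for the set of neighbors of $v$, which excludes $v$. For $\lambda\colon V\to\mathbb R$ and $A\subseteq V$ we put $\lambda(A)=\sum_{a\in A}\lambda(a)$.

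\para{Customers, levels, and shares.}
A \emph{placement} is a set of $k$ vertices. Given a customer $x\in V$, the \emph{level} of a vertex $v$ is $h(v)=\dist(x,v)$. If $j$ facilities of a placement have the lowest level, then each of them has \emph{share} $1/j$, and the others have share $0$. Unless stated otherwise, $\Pr$ and $\E$ refer to a uniformly random customer. Thus a score is $n$ times an expected share.

\para{Bias.}
A graph has \emph{bias at most $\eps$} if, in every placement, every expected share is within $\eps$ of $1/k$. For $z\ge1$, a $z$-balanced graph has bias at most $2z/n$. A graph of bias $0$ is \emph{perfectly balanced}. As noted in~\cite{dt}, a facility whose neighbors are all occupied has score $1$. Hence
\begin{equation}\label{eq:mindeg}
  \text{a graph of bias less than }\tfrac1{k(k+1)}\text{ has minimum degree at least }k.
\end{equation}

\section{Sparse Graphs}\label{sec:sparse}

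This section is devoted to the following bound.

\begin{theorem}\label{thm:upper}
Let $k\ge3$ be fixed and let $z\ge1$. A connected graph of average degree $d$ that is $z$-balanced for $k$ players has $O(zd^2)$ vertices.
\end{theorem}

We use two tools. The first already gives the theorem with the maximum degree in place of $d$. The second controls the vertices of high degree. In both, $G$ is a graph of bias at most $\eps$.

\subsection{Facilities along a Path}

\begin{lemma}\label{lem:path}
Let $u$ be a vertex, let $vw$ be an edge, and let $\ell$ be the smaller of $\dist(u,v)$ and $\dist(u,w)$. Then
\[
  \Pr\bigl[h(u)+2\le\min\{h(v),h(w)\}\bigr]\le4(\ell+1)k^2\eps .
\]
\end{lemma}

\begin{proof}
By symmetry, assume $\ell=\dist(u,v)$. We may assume that $\ell\ge2$, as otherwise the event is empty. By~\eqref{eq:mindeg} we may assume that all degrees are at least $k$, as otherwise the bound exceeds $1$. Fix a shortest path $u=v_0,\dots,v_\ell=v$. It avoids $w$, and it contains exactly one neighbor of $u$ and one neighbor of $v$.

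Let $W$ be a set of $k-2$ vertices off the path. For an integer $s$, put $\phi_W(s)=0$ if some vertex of $W$ has level below $s$, and otherwise put
\[
  \phi_W(s)=\frac1{1+|\{y\in W:h(y)=s\}|}.
\]
For distinct $a,b$ on the path, let $D_W(a,b)$ be the share of $a$ minus the share of $b$ in the placement $W\cup\{a,b\}$. Then $|\E D_W(a,b)|\le2\eps$, and
\[
  D_W(a,b)=\sgn(h(b)-h(a))\,\phi_W(\min\{h(a),h(b)\}).
\]
If $a$ and $b$ are adjacent, this equals $\Phi(h(b))-\Phi(h(a))$, where $\Phi(s)=\sum_{0\le i<s}\phi_W(i)$. Summing along the path, we obtain
\[
  Y_W:=\sum_{i=0}^{\ell-1}D_W(v_i,v_{i+1})-D_W(u,v)
      =\sgn(h(v)-h(u))\sum_s\phi_W(s),
\]
where $s$ runs over the integers strictly between $h(u)$ and $h(v)$. By its definition, $Y_W$ satisfies $|\E Y_W|\le2(\ell+1)\eps$.

Now choose two such sets, $W\subseteq N(v)$ with $w\in W$, and $W'\subseteq N(u)$. If $h(u)<s<h(v)$, then all levels in $W$ are at least $s$ and all levels in $W'$ are at most $s$. Therefore
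\[
  \phi_W(s)\ge\frac1{k-1}\ge\phi_{W'}(s).
\]
If $h(v)<s<h(u)$, both inequalities are reversed. Thus $Y_W-Y_{W'}\ge0$ for every customer. On the event in the statement, the value $s=h(u)+1$ occurs in the sum and $h(w)>s$, so $\phi_W(s)\ge1/(k-2)$ and $Y_W-Y_{W'}\ge1/k^2$. Since $\E[Y_W-Y_{W'}]\le4(\ell+1)\eps$, the lemma follows.
\qed\end{proof}

\begin{corollary}\label{cor:light}
If $a$ and $w$ are neighbors of $v$, then
\[
  \Pr[h(a)<h(v)\le h(w)]\le1/n+12k^2\eps\deg(a).
\]
\end{corollary}

\begin{proof}
On this event, either the customer is $a$, or some neighbor $u$ of $a$ has level $h(v)-2$. Apply Lemma~\ref{lem:path}, with $\ell\le2$, to each neighbor of $a$.
\qed\end{proof}

\begin{remark}
Suppose that $G$ is $z$-balanced, with $z\ge1$, and has maximum degree $\Delta$. For an edge $vw$, any placement containing $v$ and $w$ shows that $\Pr[h(v)\le h(w)]\ge1/k-\eps$. Summing Corollary~\ref{cor:light} over $a\in N(v)$ gives $1/k-\eps\le(1+\Delta)/n+12k^2\eps\Delta^2$. With $\eps=2z/n$, this yields $n\le25k^3z\Delta^2$.
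\end{remark}

\subsection{Facilities against a Fixed Set}\label{sec:gram}

Fix a set $T$ of $k-2$ vertices. For a given customer, let $t$ be the lowest level in $T$, let $j\ge1$ be the number of vertices of $T$ at that level, and let
\[
  A=\{v\in V:h(v)<t\}.
\]
We show that any two well-spread distributions on $V\setminus T$ usually give $A$ about the same weight.

For functions of $r\in[0,1]$, define $\langle f,g\rangle=\int_0^1f(r)g(r)\,jr^{j-1}\,dr$, with norm $\|\cdot\|$. For $a\notin T$, let $f_a$ be the function $0$, $r$, or $1$, according to whether $h(a)$ is below, equal to, or above $t$. Since $\int_0^1r^i\,jr^{j-1}dr=j/(j+i)$, for distinct $a,b\notin T$ the number $\langle f_a,f_b\rangle$ is the total share of $T$ in the placement $T\cup\{a,b\}$. With $\kappa=1-2/k$, this gives
\begin{equation}\label{eq:pair}
  |\E\langle f_a,f_b\rangle-\kappa|\le2\eps\qquad(a\ne b).
\end{equation}
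Let $\lambda\colon V\to\mathbb R$ vanish on $T$ and satisfy $\lambda(V)=0$, and put $Z=\sum_{a\notin T}\lambda(a)f_a$. Expanding the square and using $\lambda(V)=0$ to subtract $\kappa$ from every term, we get
\begin{equation}\label{eq:gram}
  \E\|Z\|^2\le2\eps\|\lambda\|_1^2+\sum_{a\notin T}\lambda(a)^2\bigl(\E\|f_a\|^2-\kappa\bigr).
\end{equation}
The functions $r$ and $\xi=(j+2)r-(j+1)$ form an orthogonal basis of the affine functions, with $\|r\|^2=j/(j+2)$ and $\|\xi\|=1$. Both equal $1$ at $r=1$, so
\begin{equation}\label{eq:eval}
  -\lambda(A)=Z(1)=\frac{j+2}j\,\langle Z,r\rangle+\langle Z,\xi\rangle .
\end{equation}

\begin{lemma}\label{lem:spread}
For every $T$ and all probability distributions $\mu,\nu$ on $V\setminus T$,
\[
  \E\bigl(\mu(A)-\nu(A)\bigr)^2=O\bigl(\eps+\|\mu\|_\infty+\|\nu\|_\infty\bigr).
\]
\end{lemma}

\begin{proof}
Take $\lambda=\mu-\nu$. Then $|\lambda(A)|\le4\|Z\|$ by~\eqref{eq:eval}. Now apply~\eqref{eq:gram}, using $\|f_a\|\le1$, $\|\lambda\|_1\le2$, and $\|\lambda\|_2^2\le\|\mu\|_\infty+\|\nu\|_\infty$.
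\qed\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We argue by contradiction and distinguish two cases. In the first, almost all distances equal two, and we apply~\eqref{eq:gram} to the midpoints of the paths of length two. In the second, no vertex has too many neighbors of low degree, and we use Lemma~\ref{lem:spread} to find more paths with $h(a)<h(v)\le h(w)$ than Corollary~\ref{cor:light} allows.

If the theorem fails, there is a sequence of graphs with $n/(zd^2)\to\infty$. All $o(\cdot)$ terms below refer to this sequence and are uniform over vertices. Put $\eps=2z/n$, so that $\eps\ge2/n$ and $\eps d^2\to0$. Choose $\delta$, and then $\eta\to0$ slowly enough, so that
\[
  d/\delta\to0,\qquad\eps\delta^2\to0,\qquad\eta^{-k}\sqrt\eps\,\delta\to0 .
\]
In particular, $\delta^2=o(n)$ and $\eta n\to\infty$. Call a vertex \emph{light} if its degree is at most $\delta$, and \emph{heavy} otherwise. There are $o(n)$ heavy vertices. Let $U$ be the set of vertices that are at distance at least $3$ from at least $\eta n$ vertices. We first show that
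\begin{equation}\label{eq:U}
  |N(v)\cap U|=o(n/\delta)\quad\text{for every }v\in V.
\end{equation}

This is clear if $\deg(v)\le\sqrt\eps\,n$. Otherwise, choose $T$ uniformly at random, and let $\mu$ and $\pi$ be uniform on $N(v)\setminus T$ and on $V\setminus T$. Since $1/(\sqrt\eps\,n)\le\sqrt\eps$, Lemma~\ref{lem:spread} gives $\E(\mu(A)-\pi(A))^2=O(\sqrt\eps)$ for every $T$.

Consider a customer in $N(v)\cap U$, and list the vertices by nonincreasing level. With probability $\Omega(\eta^{k-2})$, all of $T$ lies between positions $\eta n/2$ and $\eta n$. In that event $t\ge3$, so $\mu(A)=1$, while $\pi(A)\le1-\eta/3$. Hence $\eta^k|N(v)\cap U|/n=O(\sqrt\eps)$, which proves~\eqref{eq:U}.

\medskip\noindent\textbf{Case 1: some light vertex is not in $U$.}
The ball of radius two around this vertex misses at most $\eta n$ vertices, and it is covered by at most $\delta+1$ neighborhoods. By~\eqref{eq:U}, $|U|=o(n)$. As $d=o(n)$, all but $o(n^2)$ pairs of vertices are at distance exactly two.

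We can therefore choose $T$ and a vertex $b\notin T$ such that the set $X$ of customers at distance exactly two from every vertex of $T\cup\{b\}$ has size $(1-o(1))n$. Put
\[
  \alpha_v=|N(v)\cap X|/n,\qquad s=\sum_v\alpha_v^2 .
\]
Then $\alpha_v=0$ on $T\cup\{b\}$, and $\sum_v\alpha_v\le d$. Since $sn^2$ counts the walks of length two with both ends in $X$, we have $s\ge1-o(1)$.

Let $\lambda$ vanish on $T\cup\{b\}$, and elsewhere let $\lambda(v)=\alpha_v-\sum_u\alpha_u/(n-k+1)$. Thus $\lambda(V)=0$, $\|\lambda\|_1\le2d$, and $\|\lambda\|_2^2\le s$. For a customer $x\in X$ we have $t=2$, $j=k-2$, $f_b=r$, and $A=N(x)\cup\{x\}$. Consequently,
\begin{equation}\label{eq:signal}
  \E[\mathbf 1_X\,\lambda(A)]\ge s-\frac{d(d+1)}{n-k+1}=s-o(1).
\end{equation}

On $X$, each of the three possible functions $f_a$ satisfies $\|f_a\|^2\le\frac{k-1}{k-2}\langle f_a,f_b\rangle$. By~\eqref{eq:pair}, it follows that $\E\|f_a\|^2\le\kappa+1/k+o(1)$ for $a\notin T\cup\{b\}$. So~\eqref{eq:gram} gives
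\[
  \E\|Z\|^2\le8\eps d^2+(1/k+o(1))s=(1/k+o(1))s .
\]
Again by~\eqref{eq:pair}, $|\E\langle Z,f_b\rangle|\le2\eps\|\lambda\|_1=o(1)$. By the Cauchy--Schwarz inequality, customers outside $X$ contribute $o(\sqrt s)$ to this expectation. Hence $\E[\mathbf 1_X\langle Z,r\rangle]=o(\sqrt s)$. Since $j$ is constant on $X$, identity~\eqref{eq:eval} yields
\[
  \E[\mathbf 1_X\,\lambda(A)]\le o(\sqrt s)+\E\|Z\|\le\bigl(k^{-1/2}+o(1)\bigr)\sqrt s .
\]
Together with~\eqref{eq:signal}, this contradicts $s\ge1-o(1)$.

\medskip\noindent\textbf{Case 2: every light vertex is in $U$.}
By~\eqref{eq:U}, every vertex has $o(n/\delta)$ light neighbors.

We begin by choosing $T$. For a given customer, call a vertex $y$ \emph{late} if fewer than $n/(2k)$ vertices have level at least $h(y)$. Fewer than $n/(2k)$ vertices are late, so some vertex is late with probability at most $1/(2k)$. Fix a set $T$ of $k-2$ vertices containing it, and let $\pi$ be uniform on $V\setminus T$. With probability at least $1-1/(2k)$,
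\begin{equation}\label{eq:notall}
  \pi(A)\le1-1/(2k)+o(1).
\end{equation}

Let $S$ and $H$ be the sets of light and of heavy vertices outside $T$. By~\eqref{eq:mindeg}, each $a\in S$ has a neighbor $w\notin T$. The placement $T\cup\{a,w\}$ shows that $h(a)\le\min\{t,h(w)\}$ with probability at least $1/k-\eps$. In that event, unless the customer is $a$, some neighbor $v$ of $a$ satisfies $h(v)<h(a)\le h(w)$, and this neighbor lies in $A$. By Corollary~\ref{cor:light}, the probability that a light neighbor of $a$ satisfies these inequalities is $O(\eps\delta^2)=o(1)$.

So each $a\in S$ has a neighbor in $H\cap A$ with probability at least $1/k-o(1)$. Since $|S|=(1-o(1))n$, it follows that, with probability at least $3/(4k)-o(1)$,
\begin{equation}\label{eq:many}
  \text{at least $n/(4k)$ vertices of $S$ have a neighbor in $H\cap A$.}
\end{equation}
Thus~\eqref{eq:notall} and~\eqref{eq:many} hold together with probability at least $1/(4k)-o(1)$.

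Let $F$ be the set of edges between $S$ and $H$, and put $\rho=n/|F|$. Then $1/\delta\le\rho\le4k$. Pick a uniformly random edge $av\in F$, with $a\in S$. Let $\mu$ and $\nu$ be the distributions of $a$ and of $v$, and let $\mu_v$ be the distribution of $a$ given $v$. We have
\[
  \|\nu\|_\infty=o(\rho/\delta),\qquad
  \|\mu\|_\infty\le\frac{\delta\rho}n,\qquad
  \sum_v\nu(v)\|\mu_v\|_\infty\le\frac{|H|}{|F|}=o(\rho).
\]
In particular, $\eps$, $\|\pi\|_\infty$, $\|\mu\|_\infty$, and $\|\nu\|_\infty$ are all $o(\rho^2)$.

For a given customer, put $p=\mu(A)$, $p'=\nu(A)$, and $g_v=\mu_v(A)$, and define
\[
  Q=\sum_v\nu(v)(g_v-p)^2,\qquad R=\sum_{v\notin A}\nu(v)\,g_v(1-g_v).
\]
Lemma~\ref{lem:spread} gives
\[
  \E(p-p')^2=o(\rho^2),\qquad\E(p-\pi(A))^2=o(\rho^2),\qquad\E Q=o(\rho).
\]
To bound $R$, pick $av$ as above, and draw a second vertex $w$ from $\mu_v$ independently. Then $R$ is the probability that $a\in A$ and $v,w\notin A$. As $a$ and $v$ are adjacent, this event forces $h(a)<h(v)=t\le h(w)$. By Corollary~\ref{cor:light}, $\E R=O(\eps\delta)=o(\rho)$.

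By Markov's inequality, some customer satisfies~\eqref{eq:notall} and~\eqref{eq:many} while $|p-p'|$, $|p-\pi(A)|$, $Q$, and $R$ are all $o(\rho)$. For this customer, \eqref{eq:many} gives $p'\ge\rho/(4k)$. Hence
\[
  p=(1+o(1))p',\qquad p,p'\le1-1/(3k),\qquad Q,R=o(p').
\]
Now write $g_v(1-g_v)=p(1-p)+(1-2p)(g_v-p)-(g_v-p)^2$. Since $\sum_v\nu(v)(g_v-p)=0$, the Cauchy--Schwarz inequality gives
\[
  \Bigl|\sum_{v\notin A}\nu(v)(g_v-p)\Bigr|=\Bigl|\sum_{v\in A}\nu(v)(g_v-p)\Bigr|\le\sqrt{p'Q}.
\]
Therefore
\[
  R\ge(1-p')p(1-p)-\sqrt{p'Q}-Q\ge\Bigl(\frac1{9k^2}-o(1)\Bigr)p',
\]
which contradicts $R=o(p')$.\qed

\section{Graphs with Hubs}\label{sec:hubs}

We now show that Theorem~\ref{thm:upper} has the right order of magnitude.

\begin{theorem}\label{thm:construction}
For every $k\ge3$ there is a constant $C$ with the following property. For all $d\ge C$ and $z\ge C\log^2d$, some connected graph of average degree at most $d$ is $z$-balanced for $k$ players and has at least $zd^2/C$ vertices.
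\end{theorem}

In our graphs almost all distances equal two, and for such graphs there is a simple criterion. A customer is \emph{near} a vertex $a$ if their distance is at most $1$, \emph{far} from $a$ if it is at least $3$, and \emph{exceptional} for $a$ in either case. The \emph{surplus} of $a$ is $k-1$ times the number of near customers, minus the number of far customers.

\begin{lemma}\label{lem:criterion}
Suppose that any two distinct vertices have surpluses differing by at most $\zeta$, and have at most $\zeta$ common exceptional customers. Then the graph is $k^2\zeta$-balanced.
\end{lemma}

\begin{proof}
Let $e_a$ be $k-1$ if the customer is near $a$, $-1$ if the customer is far from $a$, and $0$ otherwise. If the customer is exceptional for at most one facility of a placement $P$, then the share of $a\in P$ is
\[
  \frac1k+\frac1{k(k-1)}\sum_{b\in P}(e_a-e_b).
\]
Summed over all customers, this expression is within $\zeta/k$ of $n/k$. It differs from the true share for at most $\binom k2\zeta$ customers, each time by at most $2$.
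\qed\end{proof}

The ordinary vertices of our graph will be adjacent only to hubs. Any two of them must have a common neighbor, but not too many. The next lemma supplies their neighborhoods, and the one after it supplies the edges between hubs. Both are proved in the appendix.

\begin{lemma}\label{lem:algebra}
Let $q\ge5k$ be a power of two. There are an abelian group $(\Gamma,+)$ of order $q^2-1$ and sets $A_c\subseteq A_c^+\subseteq\Gamma$, for $c\in\F_q$, of sizes $2q-1$ and $5kq-1$, such that for all $c,c'\in\F_q$ and $g,g'\in\Gamma$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $(A_c+g)\cap(A_{c'}+g')\ne\emptyset$;
\item $|(A_c^++g)\cap(A_{c'}^++g')|\le100k^2$, unless $(c,g)=(c',g')$.
\end{enumerate}
\end{lemma}

Given $B\subseteq\Gamma$, we write $M(S)=\{y\in\Gamma:(S+y)\cap B=\emptyset\}$ for $S\subseteq\Gamma$, and $M_c=M(A_c)$. We call $c$ \emph{good} if $3kq\le|M_c|\le5kq$. Put $L=\lceil\ln q\rceil$.

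\begin{lemma}\label{lem:random}
Let $q$ be a large enough power of two, and let $I\subseteq\F_q$ satisfy $|I|\ge L$. There is a set $B\subseteq\Gamma$ of size $O(qL)$ such that at least half of the elements of $I$ are good, and for all $c,c'\in I$ and $g\in\Gamma$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $|B\cap(B+g)|=O(L^2)$, unless $g=0$;
\item $|M_c\cap(M_{c'}+g)|=O(L)$, unless $c=c'$ and $g=0$;
\item $|B\cap(A_c^++g)|$, $|M_c\cap(B+g)|$, and $|M_c\cap(A_{c'}^++g)|$ are $O(L)$;
\item $\sum_{c\in I}|M_c\cap(g-A_c^+)|=O(|I|)$;
\item $\sum_{c\in I}|M_c\cap(M_c+g)|=O(|I|)$, unless $g=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:construction}]
Let $q$ be a large power of two and let $t\ge L^2$ be an integer. We build a connected $O(t)$-balanced graph with $(t+1)(q^2-1)$ vertices and average degree $O(q)$. The theorem follows by taking $t=\lfloor z/C_1\rfloor$ and the largest power of two $q\le d/C_1$, for a large constant $C_1$.

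\para{Choosing the neighborhoods.}
Apply Lemma~\ref{lem:random} to a set $I$ of size $\min\{2t,q\}$. Choose good elements $c_1,\dots,c_t\in I$, using each at most $\lceil2t/|I|\rceil\le4t/|I|$ times. Repetitions occur only if $q<2t$. Define
\[
  \sigma(S)=(k-1)|S|-|M(S)|,\qquad\tau=\frac{(k-1)|B|}{t-1}=O(q/L).
\]
For good $c$ we have $\sigma(A_c)<-kq<-\tau$ and $\sigma(A_c^+)>0$. Pass from $A_c$ to $A_c^+$ by adding one element at a time. Adding $a$ to $S$ removes from $M(S)$ only elements of $M_c\cap(B-a)$, so by~(c) it raises $\sigma$ by $O(L)$. Hence two consecutive sets of this chain have values on either side of $-\tau$, both within $O(L)$ of it.

For $i=1,\dots,t$ in turn, let $S_i$ be one of these two sets for $c=c_i$. Take the larger set if $\sum_{i'<i}(\sigma(S_{i'})+\tau)$ is negative, and the smaller set otherwise. Then
\begin{equation}\label{eq:tuned}
  \sigma(S_i)=-\tau+O(L)\quad\text{for all }i,\qquad\sum_{i=1}^t\sigma(S_i)=-t\tau+O(L).
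\end{equation}

\para{The graph.}
There is a \emph{hub} for each $y\in\Gamma$, and an \emph{ordinary} vertex $(i,g)$ for each $1\le i\le t$ and $g\in\Gamma$. Join $(i,g)$ to the hubs in $S_i+g$, and join distinct hubs $y,y'$ if $y+y'\in B$. The number of edges is $O(tq^3+q^2|B|)=O(tq^3)$, so the average degree is $O(q)$.

By~(i), any two ordinary vertices are at distance exactly two. Also by~(i), the sets $y-S_1$ and $y'-S_1$ always meet, so any two hubs have a common neighbor. In particular, the graph is connected. A hub $y$ is near $(i,g)$ if and only if $y-g\in S_i$. It is far from $(i,g)$ if and only if it is not near and $y+g\in M(S_i)$. It remains to check the two hypotheses of Lemma~\ref{lem:criterion} with $\zeta=O(t)$.

\para{Surpluses.}
By~(c) and~\eqref{eq:tuned}, the surplus of $(i,g)$ is
\[
  k-1+\sigma(S_i)+|M(S_i)\cap(S_i+2g)|=-\tau+O(L).
\]
A hub $y$ is near $|B|$ or $|B|+1$ hubs, so its surplus is
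\[
  (k-1)|B|+O(1)+\sum_i\sigma(S_i)+\sum_i|M(S_i)\cap(2y-S_i)|.
\]
By~(d), the last sum is at most $(4t/|I|)\cdot O(|I|)=O(t)$. So the surplus of $y$ is $(t-1)\tau-t\tau+O(t)=-\tau+O(t)$.

\para{Common exceptional customers.}
Apart from $(i,g)$ itself, the exceptional customers of $(i,g)$ are hubs in $(A_{c_i}^++g)\cup(M_{c_i}-g)$. Apart from $y$ itself, those of a hub $y$ are hubs in $B-y$, and vertices $(i,g)$ with $g\in(y-A_{c_i}^+)\cup(M_{c_i}-y)$.
\begin{enumerate}
\item Distinct ordinary vertices $(i,g)$ and $(i',g')$ with $(c_i,g)\ne(c_{i'},g')$ share $O(L)$ exceptional customers, by (ii), (b), and~(c). If $(c_i,g)=(c_{i'},g')$, then $q<2t$, and each vertex has only $O(q)=O(t)$ exceptional customers in all.
\item An ordinary vertex and a hub share $O(L)$ exceptional customers, by~(c).
\item Two hubs share $O(L^2)=O(t)$ exceptional hubs, by~(a). They share at most $(4t/|I|)\cdot O(|I|)=O(t)$ exceptional ordinary vertices, by (ii), (d), and~(e).
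\end{enumerate}
Hence the graph is $O(t)$-balanced.
\qed\end{proof}

\begin{remark}\label{rem:polarity}
For every prime power $q$, the polarity graph~\cite{ers} has $q^2+q+1$ vertices, degrees $q$ and $q+1$, and diameter two, and any two of its vertices have at most one common neighbor. By Lemma~\ref{lem:criterion} it is $O(1)$-balanced. So Theorem~\ref{thm:upper} is also tight when $z$ is a large enough constant. Between that constant and $C\log^2d$, it is tight up to a factor $O(\log^2d)$.
\end{remark}

\section{Regular Graphs and Perfect Balancedness}\label{sec:regular}

The positive results of~\cite{dt} concern random graphs and roughly regular expanders, whereas our hubs have about $z$ times the average degree. The next theorem shows that, when $z$ is large but $z=o(d)$, some irregularity is unavoidable.

\begin{theorem}\label{thm:regular}
Let $k\ge3$ and $z\ge1$. A connected graph that is $z$-balanced for $k$ players and has maximum degree $\Delta>64k^2z$ has fewer than $4\Delta^3$ edges. In particular, if it is $d$-regular, then $n<8d^2$.
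\end{theorem}

\begin{proof}
Let $u$ have degree $\Delta$, and measure the distance to an edge by its nearer end. By Lemma~\ref{lem:path} with $\eps=2z/n$, an edge at distance $\ell$ from $u$ is at distance at least $3$ from at most $8(\ell+1)k^2z$ neighbors of $u$. An edge at distance $4$ from $u$ would thus give $\Delta\le40k^2z$. So there is no such edge, and by connectivity every edge is within distance $3$ of $u$.

Each vertex has at most $\Delta(\Delta^2+1)\le2\Delta^3$ edges within distance $2$. If there were at least $4\Delta^3$ edges, then by averaging some edge would be at distance at least $3$ from at least $\Delta/2$ neighbors of $u$. This gives $\Delta/2\le32k^2z$, a contradiction.
\qed\end{proof}

With no error at all, Lemma~\ref{lem:path} determines the graph. The next theorem describes, in particular, all connected $0$-balanced graphs whose order is a proper multiple of $k$.

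\begin{theorem}\label{thm:perfect}
Let $3\le k<n$. A connected graph on $n$ vertices is perfectly balanced for $k$ players if and only if it is complete, or complete multipartite with all parts of size $k$.
\end{theorem}

\begin{proof}
First consider a complete multipartite graph with parts of sizes $n_i$, and a placement with $k_i$ facilities in part $i$. If only one part is occupied, all scores are equal by symmetry. Otherwise, a facility in part $i$ has score
\[
  1+\sum_{j\ne i}\frac{n_j-k_j}{k-k_j}.
\]
So all scores are equal if and only if
\begin{equation}\label{eq:parts}
  \frac{n_i-k}{k-k_i}\quad\text{is the same for all occupied parts }i.
\end{equation}
This holds if all $n_i$ equal $1$, and if all $n_i$ equal $k$.

Conversely, let $G$ be perfectly balanced. Suppose that $\dist(u,v)=2$ and $w\in N(v)$. Lemma~\ref{lem:path} with $\eps=0$ shows that its event fails for the customer $u$, so $w\in N(u)$. Thus vertices at distance two have the same neighbors. It follows that no two vertices are at distance three, and that $G$ is complete multipartite.

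If $G$ is not complete, we may assume $n_1\ge2$. Let $j\ne1$. By~\eqref{eq:mindeg}, at least $k$ vertices lie outside part $1$, so there is a placement with $k_1=1$ and $k_j\ge1$. Since $k-1\ge2$, we can move one more facility into part $1$ while keeping part $j$ occupied. This strictly decreases $(k-k_1)/(k-k_j)$. By~\eqref{eq:parts}, both placements satisfy
\[
  n_1-k=(n_j-k)\,\frac{k-k_1}{k-k_j},
\]
and hence $n_j=n_1=k$.
\qed\end{proof}

\section{Outlook}\label{sec:outlook}

Three questions remain open.

\para{Very small errors.}
Theorem~\ref{thm:construction} and Remark~\ref{rem:polarity} leave a gap when $z$ tends to infinity more slowly than $\log^2d$. In our construction the logarithms come from the random set $B$. Is the bound $O(zd^2)$ tight in this range too?

\para{Regular graphs.}
Theorem~\ref{thm:regular} says nothing once $z$ is comparable to $d$. For a large fixed $d$, are there arbitrarily large connected $d$-regular graphs that are $O(n/d^2)$-balanced for three players?

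\para{An unknown number of players.}
Our hubs are tuned to one value of $k$, and by Theorem~\ref{thm:perfect} a connected graph that is perfectly balanced for two values $3\le k<k'<n$ is complete. How many edges are needed for $z$-balancedness for three and for four players at once? It would also be interesting to let $k$ grow with $n$.

\appendix

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:algebra}}

Let $\Gamma$ be the multiplicative group of $\F_{q^2}$. In this proof, $+$ denotes addition in the field, and the translates of a set $A$ are its multiples $gA$.

Fix $\gamma\in\F_{q^2}\setminus\F_q$ and a set $E$ with $\F_2\subseteq E\subseteq\F_q$ and $|E|=5k$. Let $A_c^+$ consist of the nonzero elements of the form
\[
  u+\gamma(u^2+cu+e),\qquad u\in\F_q,\ e\in E,
\]
and let $A_c$ consist of those with $e\in\F_2$. These sets have the stated sizes. The choice $c=e=0$ gives the subspace $\{u+\gamma u^2\}$, of the form used in~\cite{rrt}.

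In characteristic two, $gA_c\cup\{0\}$ is an additive subgroup of $\F_{q^2}$ of order $2q$. Two such subgroups share at least $(2q)^2/q^2=4$ elements, which proves~(i).

For~(ii), we may assume $g'=1$. Fix $e,e'\in E$ and write
\[
  g\bigl(u+\gamma(u^2+cu+e)\bigr)=P(u)+\gamma Q(u),
\]
where $P,Q\in\F_q[u]$ have degree at most two. For this element to belong to $A_{c'}^+$ with parameter $e'$, we need
\[
  Q(u)=P(u)^2+c'P(u)+e'.
\]
If $g\notin\F_q$, then $g\gamma\notin\gamma\F_q$, so $P$ has degree exactly two and the equation has degree four. If $g\in\F_q$, the equation reads $g(u^2+cu+e)=g^2u^2+c'gu+e'$, which is nontrivial unless $g=1$ and $c=c'$. So each of the $25k^2$ pairs $(e,e')$ contributes at most four common elements.\qed

\subsection{Proof of Lemma~\ref{lem:random}}

Here probabilities refer to the choice of $B$, and $o(1)$ refers to $q\to\infty$. Define $\beta$ by $(1-\beta)^{2q-1}=4k/q$, so that $\beta=O(L/q)$. Put each element of $\Gamma$ into $B$ independently with probability $\beta$. Then $\Pr[y\in M_c]=4k/q$.

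Consider $i\le2L$ distinct pairs $(c,y)$. By~(ii), the union of the corresponding sets $A_c+y$ has at least $i(2q-1-200k^2L)$ elements. Since $\beta L=o(1)$,
\begin{equation}\label{eq:missed}
  \Pr[\,y\in M_c\text{ for all $i$ pairs}\,]\le\bigl((1+o(1))\,4k/q\bigr)^i .
\end{equation}
The mean of $|M_c|$ is $(4k+o(1))q$, and the case $i=2$ shows that its variance is $o(q^2)$. By Chebyshev's inequality, each $c$ is good with probability $1-o(1)$. By Markov's inequality, at least half of $I$ is good with probability $1-o(1)$.

One tail bound gives all the remaining assertions. Call the events ``$y\in B$'' and ``$y\in M_c$'' \emph{atoms}, and give them weights $\beta$ and $8k/q$, respectively. Any collection of at most $2L$ distinct atoms holds with probability at most the product of their weights. Indeed, the atoms of the first kind require $B$ to contain a fixed set, and those of the second kind require $B$ to avoid a fixed set. These two requirements are either incompatible or independent, so~\eqref{eq:missed} applies.

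A \emph{clause} is an atom or a conjunction of two distinct atoms, and its weight is the product of their weights. Consider a family of clauses of total weight $\omega$ in which each atom occurs at most twice, and let $X$ be the number of clauses that hold. Count the sequences of $L$ clauses that all hold and pairwise share no atom. Their expected number is at most $\omega^L$. If $X\ge3L$, there are at least $(X-3L)^L$ of them, because each chosen clause rules out at most three. By Markov's inequality,
\[
  \Pr[X\ge3L+e^5\omega]\le e^{-5L}\le q^{-5}.
\]

The size of $B$ and each quantity in (a)--(e) is such a count $X$. The total weight is $O(qL)$ for $|B|$, $O(L^2)$ in~(a), $O(1)$ in~(b), $O(L)$ in~(c), and $O(|I|)$ in (d) and~(e). There are $O(q^4)$ quantities in all, and $|I|\ge L$, so a union bound completes the proof.\qed

\end{document}
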